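# Possibilistic networks: a short proof of NP-completeness for *MAP* and *MPE* inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levray, Benferhat and Tabia showed that the *MAP* and *MPE* decision problems are NP-complete in both min-based and product-based possibilistic networks. This note proves the four statements with one short argument, for arbitrary finite domains and rational degrees and thresholds. Each problem asks whether some complete instantiation compatible with the evidence reaches the threshold, and such an instantiation is a certificate. For hardness, a Boolean circuit is read as a possibilistic network without adding any node or arc, as is customary for Bayesian networks. Hardness holds with Boolean variables, degrees in $\{0,1\}$, at most two parents per node and one observed variable. The only result assumed is the NP-hardness of circuit satisfiability.

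## 1 Introduction

A possibilistic network describes an uncertain state of knowledge by a directed acyclic graph and one local table per variable. The tables are combined by the minimum when degrees are read as ranks, and by the product when they are read as quantities. Two standard queries look for a best explanation of some evidence. A most plausible explanation (*MPE*) instantiates all unobserved variables, while a maximum a posteriori explanation (*MAP*) instantiates only a chosen subset of them.

In Bayesian networks, the corresponding decision problems are NP-complete [8] and $\mathrm{NP}^{\mathrm{PP}}$-complete [6], respectively. The main theorem of Levray, Benferhat and Tabia [5] says that in possibilistic networks both are NP-complete, under either combination rule. Their proof uses a three-layer construction from 3SAT, an encoding into SAT and an encoding into weighted MaxSAT. We give a direct proof that needs none of the three. Its ingredients are classical, and the contribution is the simplification alone.

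Section 2 fixes notation and Section 3 discusses earlier proofs. Section 4 defines the decision problems and shows that they ask the same question. Section 5 recalls circuit satisfiability, and Section 6 proves the theorem. The whole argument consists of Proposition 1, Definition 4 and the proof of Theorem 1.

## 2 Background notions

Let $V=\{X_1,\dots,X_n\}$ be a set of variables with finite, nonempty, explicitly listed domains. An *interpretation* $\omega$ assigns a value to every variable. We write $\omega[S]$ for its restriction to a variable or set of variables $S$, and $\omega\models e$ when $\omega$ extends the partial instantiation $e$.

A *possibilistic network* $\mathcal{PN}=\langle G,\Theta\rangle$ has two components:

- a directed acyclic graph $G$ on $V$, in which $\mathrm{par}(X)$ denotes the set of parents of $X$;
- a family $\Theta$ of tables, giving a degree $\pi_X(x\mid u)\in[0,1]$ for each variable $X$, value $x$ of $X$ and instantiation $u$ of $\mathrm{par}(X)$. The tables are *normalized*: $\max_x\pi_X(x\mid u)=1$ for all $X$ and $u$.

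Let $\otimes$ be the minimum (min-based networks) or the product (product-based networks). The chain rule and the possibility of a partial instantiation $e$ are given by

$$
\pi(\omega)=\bigotimes_{X\in V}\pi_X\bigl(\omega[X]\,\big|\,\omega[\mathrm{par}(X)]\bigr),
\qquad
\Pi(e)=\max_{\omega\models e}\pi(\omega). \tag{1}
$$

Degrees and thresholds are rational numbers, written as fractions of binary integers. Tables are listed entry by entry. Remark 1 covers more compact encodings.

## 3 Related works and motivations

### 3.1 The existing possibilistic proof

The analysis in [5] follows a conference paper on *MAP* queries [2]. For hardness, it adapts Cooper's reduction [4]. It creates a node for each propositional variable, a node for each of the $m$ clauses, and a final node with all the clause nodes as parents. The last table has $2^m$ rows, so it must be stored compactly for the reduction to be polynomial.

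For membership in NP, [5] translates min-based networks into SAT and product-based networks into weighted MaxSAT. The translations are written for Boolean variables, and the second one for nonzero degrees of the form $2^{-\alpha}$. The extension to the general case is indicated without details. These encodings are useful for running solvers, but the theorem does not require them.

### 3.2 Proofs for neighbouring models

Our hardness argument is the possibilistic form of a known idea: a logical gate can be simulated by a node whose table is its truth table. This is used for Bayesian networks by Cooper [4] and, in the form closest to ours, by Park and Darwiche [6, Theorem 1]. There, each of $k$ free inputs contributes a factor $1/2$, and the threshold has to account for these factors. Possibilistic normalization lets both values of an input have degree 1. No weights are then left to compute, and one instance serves both chain rules.

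Using a complete instantiation as a certificate is also standard. Ravanbakhsh and Greiner [7, Proposition 3.5] do so in a short proof that max-min inference in factor graphs is NP-complete, with one factor per clause for hardness. That hardness result does not apply to possibilistic networks as it stands. Indeed, $\max_\omega\pi(\omega)=1$ in every such network, since one can choose a value of degree 1 at each node in topological order. Transferring it takes a new observed node for each clause. Getting down to one observed variable, as in [5], takes further conjunction nodes. Starting from a circuit avoids both steps, because a circuit is already acyclic and has a single output.

## 4 Inference in possibilistic networks

The decision problems below are those of [5, Definitions 7, 9, 12 and 13].

**Definition 1** ($\pi_\otimes$-**D-MAP**).

*Input:* a network $\mathcal{PN}$ over $V$, an instantiation $e$ of a set $E\subseteq V$, a set $Q\subseteq V\setminus E$ and a threshold $t\in(0,1]$.

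*Question:* does some instantiation $q$ of $Q$ satisfy $\Pi(q\wedge e)\ge t$?

**Definition 2** ($\pi_\otimes$-**D-MPE**). This is the same problem with $Q=V\setminus E$.

**Proposition 1.** *For either operator $\otimes$ and any $Q$, the answer to these problems is "yes" if and only if*

$$
\text{some interpretation } \omega\models e \text{ satisfies } \pi(\omega)\ge t. \tag{$\star$}
$$

**Proof.** Every interpretation extends exactly one instantiation of $Q$. Hence

$$
\max_q\Pi(q\wedge e)=\max_q\ \max_{\omega\models q\wedge e}\pi(\omega)=\max_{\omega\models e}\pi(\omega).\qquad\blacksquare
$$

## 5 Overview of the solution

### 5.1 Background on circuit satisfiability

A *circuit* is a directed acyclic graph with a designated output node $O$. Nodes without parents are *inputs*. Every other node $X$ is a *gate*: it has one or two parents and carries a Boolean function $g_X$ of their values.

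A *run* is an assignment $\omega$ of 0 or 1 to every node such that $\omega[X]=g_X(\omega[\mathrm{par}(X)])$ at every gate $X$. Thus a run records the evaluation of the circuit on one choice of inputs.

**Definition 3** (**D-CIRCUIT-SAT**).

*Input:* a circuit $C$ with output $O$.

*Question:* does $C$ have a run with $O=1$?

This problem is NP-hard under polynomial-time many-one reductions, which is the circuit form of the Cook–Levin theorem ([3]; [1, Section 6.1]). Using it assumes no more than the NP-hardness of 3SAT used in [5], since a fully parenthesized 3CNF formula is a circuit.

### 5.2 Description of the solution

By Proposition 1, only $(\star)$ needs to be studied. Its witness $\omega$ gives membership in NP. For hardness, we give degree 1 exactly to the runs of a circuit and observe the output.

## 6 Analysis of *MAP* and *MPE* querying

### 6.1 The possibilistic network associated with a circuit

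**Definition 4.** Given a circuit $C$, the network $\mathcal{PN}_C$ has the same graph as $C$, the domain $\{0,1\}$ at every node, and the tables

$$
\pi_X(x\mid u)=
\begin{cases}
0 & \text{if } X \text{ is a gate and } x\ne g_X(u),\\
1 & \text{otherwise.}
\end{cases} \tag{2}
$$

These tables are normalized: both values of an input have degree 1, and so does the value $g_X(u)$ of a gate.

**Example 1.** Take inputs $A,B$ and gates $D=\neg A$ and $O=D\wedge B$. Under either chain rule, the interpretations of $(A,B,D,O)$ with degree 1 are the four runs $0010$, $0111$, $1000$ and $1100$. The other twelve have degree 0. The evidence $O=1$ selects $0111$, which contains the satisfying input $A=0$, $B=1$.

### 6.2 NP-completeness

**Theorem 1.** *Let $\otimes$ be the minimum or the product. For networks with finite domains and rational degrees and thresholds, $\pi_\otimes$-**D-MAP** and $\pi_\otimes$-**D-MPE** are NP-complete. Both remain NP-hard when, simultaneously, all variables are Boolean, all degrees are 0 or 1, each node has at most two parents, one variable is observed, and $t=1$.*

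**Proof.** By Proposition 1, each problem asks whether $(\star)$ holds.

*Membership.* Guess $\omega$ and check that $\omega\models e$. Look up the $n$ entries $a_1/b_1,\dots,a_n/b_n$ that $\omega$ selects in (1), and write $t=c/d$, with all denominators positive. The condition $\pi(\omega)\ge t$ reads

$$
d\,a_i\ge c\,b_i\ \text{ for all } i\quad\text{(minimum)},
\qquad
d\prod_i a_i\ge c\prod_i b_i\quad\text{(product)}.
$$

The bit length of a product of integers is at most the sum of their bit lengths, so either test takes polynomial time.

*Hardness.* Given a circuit $C$, take the network $\mathcal{PN}_C$, the evidence $O=1$, the threshold $t=1$ and $Q=V\setminus\{O\}$. Each table has at most eight entries, so the instance is built in polynomial time. It meets all the stated restrictions.

A minimum or a product of numbers in $[0,1]$ reaches 1 exactly when all of them equal 1. By (2), therefore, $\pi(\omega)\ge1$ exactly when $\omega$ is a run of $C$. So $(\star)$ says that $C$ has a run with $O=1$. $\blacksquare$

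**Remark 1 (compact encodings).** The proof also applies if tables may be stored in a compact format whose entries are computable in polynomial time, such as a list with a default value. The verifier reads only $n$ entries, and the reduction produces only tables of constant size.

One may also follow the product-based setting of [5], with nonzero degrees $2^{-\alpha}$ and threshold $2^{-\beta}$, and write only the integer exponents in binary. The verifier then rejects if a selected entry is 0. Otherwise it tests $\sum_i\alpha_i\le\beta$ for the product, or $\max_i\alpha_i\le\beta$ for the minimum. The reduction is unchanged.

## 7 Conclusions

The theorem of [5] follows from three observations. Possibilistic marginalization is a maximum, so the query set has no effect on the decision problem. The chain rule can be evaluated in polynomial time on one interpretation. The gate relations of a circuit are already normalized possibility tables. No separate treatment of *MAP* and *MPE* is needed, and the two chain rules differ only in the comparison made by the verifier.
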